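\documentclass[pre,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Logarithmic rigidity of $\beta$-spectra in a random step potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number variance of a random-matrix spectrum grows like $\log L$, while that of the ``soft'' spectra of texts and biological sequences grows like a power of $L$. The difference has been attributed to external disorder, modelled by a single random scale factor. We study disorder that varies along the spectrum. The circular $\beta$-ensemble is placed in a frozen potential that takes independent, identically distributed, bounded values between the points of a Poisson process. For every $\beta>0$, every amplitude and every correlation length, we prove that the number variance is of order $\log L$, uniformly in the number of levels. The upper bound is uniform as $\beta\to\infty$ and is the logarithmic roughness expected of a Bragg glass. The variance at fixed disorder, averaged over the disorder, keeps the Dyson--Mehta asymptotics $(2/\pi^2\beta)\log L$. We also allow an arbitrary bounded potential together with a background density bounded above and below. In that class a power-law variance can come only from the background or from thinning.
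\end{abstract}

\maketitle

\section{Introduction}

In 1963 Dyson and Mehta computed the variance of the number of random-matrix levels in an interval that contains $L$ levels on average \cite{DM}. This number variance (NV) grows only as $(2/\pi^2\beta)\log L$, where $\beta=1,2,4$ is the Dyson index, whereas for uncorrelated levels it equals $L$. Matrix models for every $\beta>0$ were found later \cite{DE,KN}. For the circular ensemble with general $\beta$, a logarithmic bound uniform in the matrix size was proved in Ref.~\cite{NV}, and asymptotics including the constant term in Ref.~\cite{CMNN}. Rigidity estimates are also known for a fixed smooth confining potential \cite{BMP,Peilen}.

Two extensions of the theory give less rigid spectra. In the thinned ensemble levels are deleted at random \cite{BP}, and in the disordered ensemble the matrix is multiplied by a random number \cite{BCP}. Xie, Deng and Pato combined both with the $\beta$-ensemble to describe what they call soft spectra, such as the positions of the blanks in a text \cite{XDP}. The resulting NV is the sum of a linear and a quadratic term, an instance of Taylor's law \cite{Taylor}. They picture the levels as a crystal and propose that external randomness drives it into a new phase. Their randomness, however, is common to all levels, so before thinning each sample is an undisturbed crystal. This leaves open whether disorder that varies along the spectrum can make it soft.

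The question belongs to the theory of pinned crystals. Larkin's perturbative argument gives displacements that grow as a power of the distance \cite{Larkin}. Scaling, variational and renormalization-group arguments predict that periodicity eventually reduces their variance to a logarithm, in a state called the Bragg glass \cite{Nat,GL,FLW}. For planar systems with local elasticity the prediction is instead a squared logarithm \cite{CO,TD}. For levels, the oscillating part of the density correlation decays as $|x|^{-4/\beta}$, and heuristic power counting multiplies the variance of the disorder by $L^{1-4/\beta}$ on the scale $L$. For $\beta>4$ even weak disorder should therefore be beyond perturbation theory. The rigorous estimates quoted above do not cover a potential that changes by order one between neighbouring levels, and we know of no earlier logarithmic bound for the $\beta$-ensemble in this situation.

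We prove such a bound for a bounded random step potential, with no restriction on its amplitude, on its correlation length or on $\beta$. We also prove that the thermal part of the NV is unaffected to leading order, which gives a lower bound of the same order for each finite $\beta$.

Section II defines the model, states the two theorems and explains the method. Section III applies them to Taylor's law and to infinite spectra, and Section IV lists what remains open. The proofs are in Appendices A--F.

\section{Locally disordered beta ensemble}

\subsection{The $\beta$-ensemble}

Let $N$ be a positive integer and $\T=\mathbb R/N\mathbb Z$. For a configuration $X=(x_1,\dots,x_n)$ on $\T$ put
\begin{equation}
H(X)=\sum_{i<j}g(x_i-x_j),\qquad g(x)=-\log\Big|2\sin\frac{\pi x}{N}\Big| .
\end{equation}
The circular $\beta$-ensemble has $n=N$ levels with density proportional to $e^{-\beta H}$. Its mean spacing is one. We write $\cN(I)$ for the number of levels in an arc $I$.

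\subsection{Disordered ensemble}

Disorder enters through two measurable functions on $\T$, a background density $\xi$ and a potential $V$. We always assume that, for some constants $b$ and $v$,
\begin{equation}\label{bounds}
b^{-1}\le\xi\le b,\qquad |V|\le v,\qquad n=\int_\T\xi\ \text{ is an integer}.
\end{equation}
Given $\xi$ and $V$, the $n$ levels have density proportional to
\begin{equation}\label{model}
\exp\Big\{-\beta\Big[H(X)+\sum_i\big(V-g*\xi\big)(x_i)\Big]\Big\}.
\end{equation}
We denote this law by $P_V$ and its average by $\langle\cdot\rangle$ or $\langle\cdot\rangle_V$. The disorder is quenched: (\ref{model}) is normalized for each sample, and only then is the disorder average $\E$ taken. A random $\xi$ that is constant in space, with $V=0$, is the circular analogue of the scale disorder of Refs.~\cite{BCP,XDP}.

\subsubsection{Effect of short-range disorder}

Take $\xi\equiv1$, so that $g*\xi=0$. Let $\omega$ be a Poisson process of rate $\lambda>0$ on $\T$ whose points carry independent marks with a common law on $[-v,v]$. The \emph{step potential} $V(x)$ is the mark of the last point of $\omega$ at or before $x$. If $\omega$ is empty we set $V=0$.

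With $\cN=\cN([0,L])$, the NV splits into a thermal part and a sample-to-sample part:
\begin{equation}\label{split}
\Sigma^2(L)=\E\langle(\cN-L)^2\rangle=\Sigma^2_{\rm th}(L)+\E\big(\langle\cN\rangle-L\big)^2,
\qquad \Sigma^2_{\rm th}(L)=\E\big[\langle\cN^2\rangle-\langle\cN\rangle^2\big].
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let $\xi\equiv1$ and let $V$ be the step potential. For all $\beta_0,v,\lambda>0$ and $p\ge2$ there is a constant $C$, depending only on these four numbers, such that for all $\beta\ge\beta_0$, all $N$ and all $2\le L\le N/2$,
\begin{align}
\E\big\langle|\cN([0,L])-L|^p\big\rangle&\le C(\log L)^{p/2},\label{upper}\\
\Big|\Sigma^2_{\rm th}(L)-\frac{2}{\pi^2\beta}\log L\Big|&\le C\sqrt{\log L}.\label{thermal}
\end{align}
In particular
\begin{equation}\label{both}
\frac{2}{\pi^2\beta}\log L-C\sqrt{\log L}\le\Sigma^2(L)\le C\log L .
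\end{equation}
\end{theorem}

\subsubsection{Effect of arbitrary bounded disorder}

A weaker estimate holds sample by sample and needs no randomness or regularity.

\begin{theorem}\label{det}
Assume (\ref{bounds}), and let $\beta\ge\beta_0>0$ and $p\ge1$. There is $C=C(\beta_0,b,v,p)$ such that for every $N$ and every arc $I$,
\begin{equation}
\Big\langle\Big|\cN(I)-\int_I\xi\Big|^p\Big\rangle^{1/p}\le C\log^2(2+|I|).
\end{equation}
\end{theorem}

\subsection{The mechanism}

For (\ref{upper}) we must show that a smooth linear statistic $S$ on the scale $L$ fluctuates by $O(1)$. Let $a$ be the largest size of such a fluctuation over all scales. We displace the disorder smoothly by about $T$ spacings over a length $L$, and let $G$ be the resulting change of free energy.

First, displacing the disorder is almost equivalent to adding a smooth field conjugate to $S$. This is the statistical tilt symmetry of Ref.~\cite{SVBO}, used rigorously for random surfaces in Ref.~\cite{DEHP}. We implement it by a change of variables of the kind introduced by Johansson \cite{Joh}.

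Second, we superpose two spectra and separate the odd from the even levels, a classical operation in random matrix theory \cite{FR}. It never raises the interaction energy and preserves the total potential energy. Together with the tilt symmetry, it bounds $-\langle S\rangle$ by $G/T+O(\log 2T)$.

Third, two spectra whose potentials agree on a buffer zone can exchange their inner parts at a cost $O(a^2)$, with no dependence on the length of the zone. The proof reflects the difference of the two counting functions, in the spirit of Sheffield's cluster swapping \cite{Shef}. It implies $\Var G\le Ca^4T$.

Since $T$ enters the second step only through its logarithm, these estimates give $a\le C(1+\log a)$, and so $a$ is bounded.

\section{Applications}

\subsection{Thinning and Taylor's law}

\begin{corollary}
Let $(\xi,V)$ have any joint law satisfying (\ref{bounds}), let $\beta\ge\beta_0$, and keep each level independently with probability $f$. For an arc $I$ of length $L\ge2$ put $s^2=\Var\int_I\xi$. The variance of the number of surviving levels in $I$ is
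\begin{equation}
f(1-f)\,\E\!\int_I\xi+f^2s^2+O\big(s\log^2L+\log^4L\big),
\end{equation}
with a constant depending only on $\beta_0$, $b$ and $v$.
\end{corollary}

\begin{proof}
Given the complete spectrum the count is binomial, so its variance is $f(1-f)\E\langle\cN(I)\rangle+f^2\Var\cN(I)$. By Theorem~\ref{det}, the mean and the standard deviation of $\cN(I)$ differ from those of $\int_I\xi$ by $O(\log^2L)$.
\end{proof}

A random background that is constant in space has $s^2\propto L^2$ and gives the parabolic form of Ref.~\cite{XDP}. More generally, if $s^2$ is of order $L^\alpha$ with $\alpha>0$, the complete spectrum has the same exponent and amplitude. A bounded potential alone never produces a power law, however long its correlations are.

\subsection{Infinite spectra and ground states}

The constants in Theorem~\ref{main} do not depend on $N$. The disorder-averaged point processes are therefore tight as $N\to\infty$, and (\ref{upper}) with $p>2$ gives uniform integrability. Every limit is a stationary spectrum on the line that satisfies (\ref{both}) for all $L\ge2$. The constants do not depend on $\beta\ge\beta_0$ either, so (\ref{upper}) also holds for every zero-temperature limit.

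\section{Conclusion}

A bounded random step potential does not make the $\beta$-spectrum soft. At any strength the NV remains logarithmic, and its thermal part keeps the Dyson--Mehta coefficient. Within the class (\ref{bounds}), growth faster than linear must come from the background density.

We have not determined the sample-to-sample term in (\ref{split}) beyond the bound $C\log L$. Power counting suggests that, for weak disorder, it is $o(\log L)$ when $\beta<4$ and of order $\log L$ when $\beta>4$. Neither this glass transition nor a logarithmic lower bound at zero temperature is proved here. The proof of Theorem~\ref{main} also uses the fact that a deformed step potential is again a step potential, so other kinds of short-range disorder would need further estimates.

\appendix

\section{Decimation inequality}

Throughout, $|x|$ is the distance to $0$ on $\T$. The constants $C,c>0$ depend only on $\beta_0,b,v,\lambda$ and on the order of the moment considered. We assume that $N$ exceeds such a constant, since otherwise both theorems are trivial.

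Convolution with $g$ is the Fourier multiplier $\pi/|k|$ for $k\in(2\pi/N)\mathbb Z\setminus\{0\}$, and $\int g=0$. Away from the origin, $K=g''=(\pi/N)^2/\sin^2(\pi x/N)$ is comparable to $|x|^{-2}$. With $\Delta u=u(x)-u(y)$, put
\begin{equation}\label{form}
\cE(u,w)=\iint g(x-y)\,du(x)\,dw(y)=\frac12\iint K(x-y)\,\Delta u\,\Delta w\,dx\,dy,
\end{equation}
and $\cE(u)=\cE(u,u)$. For smooth functions the two expressions agree because both have the multiplier $\pi|k|$. By mollification they also agree if one function is smooth and the other has bounded variation, or if both are step functions with no common jump.

For $1\le L\le N/2$, let $\cB_L$ be the set of smooth $u$ that are supported in an arc of radius $L$ and satisfy $|u^{(j)}|\le L^{-j}$ for $0\le j\le3$. Then $\cE(u)\le C$. Let $\nu=\sum_i\delta_{x_i}-\xi\,dx$, let $h$ be a primitive of $\nu$ on $\T$, and set
\begin{equation}
\phi_u=g*u',\qquad S(u)=\int\phi_u\,d\nu=\cE(h,u).
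\end{equation}
For a bounded measurable $W$ let
\[
Z(W)=\int e^{-\beta[H(X)+\sum_iW(x_i)]}\,dX,\qquad \Phi(W)=-\beta^{-1}\log Z(W).
\]

We use the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec \cite{KL}, in the form of Theorem 1.2 of Ref.~\cite{HKS}. If $F_1,\dots,F_4:\mathbb Z^m\to[0,\infty)$ satisfy
\[
F_1(x)F_2(y)\le F_3\big(\lfloor\tfrac{x+y}2\rfloor\big)F_4\big(\lceil\tfrac{x+y}2\rceil\big)\quad\text{for all }x,y,
\]
with coordinatewise rounding, then $\sum F_1\sum F_2\le\sum F_3\sum F_4$.

\begin{lemma}\label{dec}
For any number of levels, any bounded measurable $W$, $u\in\cB_L$ and $T\ge1$,
\begin{equation}\label{mid}
\Phi(W+T\phi_u)+\Phi(W-T\phi_u)-2\Phi(W)\ge-T^2\cE(u)-CT .
\end{equation}
\end{lemma}

\begin{proof}
Let $X,X'$ be sets of $n$ points, possibly with points in common, and let $k,k'$ be their counting functions from a fixed origin. Let $Y,Y'$ have the counting functions $\lceil(k+k')/2\rceil$ and $\lfloor(k+k')/2\rfloor$. The two pairs have the same superposition. Put $\eta=k-k'$, $\eta_1=\lceil\eta/2\rceil$ and $\eta_2=\lfloor\eta/2\rfloor$. If $\eta$ has jumps $s_i=\pm1$ at the points $z_i$, then
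\begin{equation}\label{pair}
H(X)+H(X')=\frac12\sum_{i<j}s_is_j\,g(z_i-z_j)+\text{a function of the superposition}.
\end{equation}
For $Y,Y'$ the function $\eta=\eta_1+\eta_2$ is replaced by $\eta_1-\eta_2$. Each jump of $\eta$ belongs to exactly one of $\eta_1,\eta_2$, and $|\Delta\eta_1-\Delta\eta_2|\le1$. Hence
\[
D:=H(X)+H(X')-H(Y)-H(Y')=\cE(\eta_1,\eta_2)=\frac12\iint K\,\big\lfloor(\Delta\eta)^2/4\big\rfloor .
\]
We claim that
\begin{equation}\label{claim}
T|\cE(\eta,u)|\le D+T^2\cE(u)+CT .
\end{equation}

In (\ref{form}), the pairs with $|x-y|\le L/T$ contribute $\int\eta w$ to $\cE(\eta,u)$, where
\[
w(x)=\int_0^{L/T}K(t)\,[2u(x)-u(x+t)-u(x-t)]\,dt .
\]
This function has mean zero, is bounded by $C/(TL)$, and is supported in an arc $J$ of length comparable to $L$. Since $|m|\le1+2\lfloor m^2/4\rfloor^{1/2}$ for integers $m$,
\[
T\Big|\int\eta w\Big|\le\frac{C}{L^2}\iint_{J\times J}|\Delta\eta|\le C+C\sqrt D\le CT+\frac{D}{2T}.
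\]
The remaining pairs with $\Delta u\neq0$ have total $K$-mass at most $CT$. With $\vartheta=1-1/(2T)$, each satisfies
\[
T|\Delta\eta||\Delta u|\le\vartheta\lfloor(\Delta\eta)^2/4\rfloor+T^2(\Delta u)^2/\vartheta+1/4 .
\]
Integrating and using $1/\vartheta\le1+1/T$ proves (\ref{claim}).

Now $\sum_X\phi_u-\sum_{X'}\phi_u=\cE(\eta,u)$. So the product of the Boltzmann weights of $X$ in $W+T\phi_u$ and of $X'$ in $W-T\phi_u$ is at most $e^{\beta(T^2\cE(u)+CT)}$ times the product of those of $Y$ and $Y'$ in $W$. Restrict the levels to a grid of $m$ points, regard counting functions as elements of $\mathbb Z^m$, and give all other elements weight zero. The discrete inequality, followed by $m\to\infty$, proves (\ref{mid}) for continuous $W$. Bounded almost-everywhere approximation gives the general case.
\end{proof}

By Jensen's inequality, (\ref{mid}) implies under any law (\ref{model}) that
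\begin{equation}\label{conc}
\big\langle e^{\pm\beta T(S(u)-\langle S(u)\rangle)}\big\rangle\le e^{C\beta T^2},\qquad T\ge1 .
\end{equation}
In particular, each moment of $S(u)-\langle S(u)\rangle$ is bounded uniformly in $\beta\ge\beta_0$. For related concentration and variance estimates see Ref.~\cite{BD} ($\beta=2$, general weights) and Ref.~\cite{Zhang} ($\beta\le2$). The exact coefficient of $T^2$ in (\ref{mid}) will be needed in Appendix E.

\section{Bounds for a fixed potential}

The next lemma controls the mean of $S(u)$. Comparing a polynomial with its derivative at its zeros is a classical route to discrepancy bounds \cite{Blatt}.

\begin{lemma}\label{mean}
Under (\ref{bounds}), $\langle\cN(I)\rangle\le C(1+|I|)$ for every arc $I$, and $|\langle S(u)\rangle|\le C\log(2L)$ for $u\in\cB_L$.
\end{lemma}

\begin{proof}
Let $q$ be the periodized Cauchy density, with multiplier $e^{-|k|}$. It is comparable to $(1+|x|)^{-2}$, and $q\le\min(1,2\,q*q)$. Put $e(x)=e^{2\pi ix/N}$, $\varrho=e^{-2\pi/N}$ and $\tilde g=g*q=-\log|1-\varrho e(x)|$. Then
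\[
e^{-\tilde g(x)}\asymp\frac{1+|x|}{N},\qquad|\tilde g''|\le Cq,\qquad g\ge\tilde g-\frac\pi N .
\]
The last inequality and $\int(g-\tilde g)=0$ give $\int|g-\tilde g|\le2\pi$. Define
\[
U=-g*\nu,\qquad\tilde U=U*q,\qquad U_i(t)=g*\xi(t)-\sum_{j\ne i}g(t-x_j).
\]

Cut $\T$ into $n$ arcs of $\xi$-mass one, and let $y_j$ be their $\xi$-barycentres. Taylor's formula gives $\sum_j\tilde g(t-y_j)=g*\xi(t)+O(1)$. Fix $x,y\in\T$ and the integer $d=\lceil3+2/\beta_0\rceil$. Let $Q(z)$ be the product of the factors $z-e(y_j)$, omitting the $d$ barycentres nearest to $x$. Then
\[
c\,|Q(e(t))|\le|Q(\varrho e(t))|\asymp e^{-g*\xi(t)}N^d(1+|t-x|)^{-d}.
\]
For $\Pi(z)=\prod_i(z-e(x_i))$ we have the partial fraction expansion
\[
\frac{Q(z)}{\Pi(z)}=\sum_i\frac{Q(e(x_i))}{\Pi'(e(x_i))\,(z-e(x_i))}.
\]
At $z=\varrho e(y)$, where $|z-e(x_i)|\ge c/N$, it yields
\[
e^{-\tilde U(y)}(1+|y-x|)^{-d}\le CN\sum_ie^{-U_i(x_i)}(1+|x_i-x|)^{-d}.
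\]
For every $i$ and $t$ we also have $e^{U(t)}\le(2\pi/N)\,e^{U_i(t)}(1+|t-x|)(1+|x_i-x|)$. With $m_x=\sum_iq(x_i-x)$, it follows that
\[
A(t):=\frac{e^{U(t)-\tilde U(y)}}{(1+|t-x|)(1+|y-x|)^d}\le Cm_x\max_i\Big[e^{U_i(t)-U_i(x_i)}(1+|x_i-x|)^{3-d}\Big].
\]
Since $\beta(d-3)\ge2$ and $q\le1$,
\[
\Big\langle\int\frac{q(t-x)A(t)^\beta}{(1+m_x)^{\beta+1}}\,dt\Big\rangle
\le C^\beta\sum_i\Big\langle\int e^{\beta[U_i(t)-U_i(x_i)]}\,\frac{q(t-x)\,q(x_i-x)}{m_x+q(t-x)}\,dt\Big\rangle .
\]
The density (\ref{model}) depends on $x_i$ through $e^{\beta[U_i(x_i)-V(x_i)]}$, and the last fraction is symmetric under the exchange of $t$ and $x_i$. This exchange therefore removes the exponential at the cost of a factor $e^{2\beta v}$. What remains sums to at most one.

Put $m^*=\sup_x\langle m_x\rangle\le n$. Jensen's inequality now gives, for all $x$ and $y$,
\begin{equation}\label{pot}
\langle\tilde U(x)-\tilde U(y)\rangle\le C\log(2+|x-y|)+C\log(1+m^*).
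\end{equation}
Comparing multipliers shows that $q*q*\nu=\pi^{-2}\tilde g''*\tilde U$. Since $\int\tilde g''=0$, (\ref{pot}) implies $m^*\le C+C\log(1+m^*)$. Hence $m^*\le C$, which proves the first assertion.

For the second, write $\langle S(u)\rangle=-\int u'\langle U\rangle$. Replacing $U$ by $\tilde U$ changes this by $O(1)$, by the first assertion and $\int|g-\tilde g|\le2\pi$. Now use $\int u'=0$ and (\ref{pot}).
\end{proof}

One consequence will be used repeatedly. If $n=N$ and two potentials bounded by $v$ differ only on an arc of length $r$, then Jensen's inequality gives
\begin{equation}\label{crude}
|\Phi(W)-\Phi(W')|\le C(1+r).
\end{equation}

Fix a smooth even probability density $\chi$ that is supported in $[-1,1]$ and positive on $(-1,1)$. Let $\chi_r(x)=\chi(x/r)/r$, periodized, and $h_r=h*\chi_r$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{lemma}\label{transfer}
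Suppose that, under some law of the levels, $\|S(u)\|_p\le a(L)$ for all $L$ and all $u\in\cB_L$. Here $a(L)$ is either $a$ or $a\log(2L)$, with $a\ge1$. Let $1\le r\le N$. If $\psi$ is smooth, has mean zero, is supported within distance $2r$ of a point $x$, and satisfies $|\psi^{(j)}|\le r^{-1-j}$ for $j\le3$, then $\|\int\psi h\|_p\le Ca(r)$. In particular
\begin{align}
\|h_{2r}(x)-h_r(x)\|_p+r\|h_r'(x)\|_p&\le Ca(r),\label{scale}\\
\|\cN([x-2,x+2])\|_p+\|h(x)-h_1(x)\|_p&\le Ca .\label{micro}
\end{align}
\end{lemma}

\begin{proof}
We have $\int\psi h=S(u)$ with $u=\pi^{-2}g*\psi$. Since $\psi$ has mean zero, $|u^{(j)}(y)|\le Cr(r+|y-x|)^{-1-j}$. A dyadic partition of unity writes $u=C\sum_{i\ge0}2^{-i}u_i$ with $u_i\in\cB_{\min(2^ir,N/2)}$. As $a(2^ir)\le(1+i)a(r)$, the first assertion and (\ref{scale}) follow. For (\ref{micro}), use $\cN([x-2,x+2])\le C(h_4'(x)+b)$ and $|h(x)-h_1(x)|\le\cN([x-1,x+1])+b$.
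\end{proof}

\begin{proof}[Proof of Theorem~\ref{det}]
By Lemma~\ref{mean} and (\ref{conc}), Lemma~\ref{transfer} applies with $a(L)=C\log(2L)$. For $I=[x,y]$ we have $\cN(I)-\int_I\xi=h(y)-h(x)$ almost surely. At both endpoints, telescope through $h_1,h_2,h_4,\dots,h_r$ with $r$ comparable to $1+|I|$. Then integrate $h_r'$ over $I$. There are $O(\log(2+|I|))$ terms, each of norm $O(\log(2+|I|))$.
\end{proof}

\section{Moving the disorder}

From now on $\xi\equiv1$, so $n=N$. For an orientation-preserving diffeomorphism $\tau$ of $\T$, write $\tau V=V\circ\tau^{-1}$.

Let $u\in\cB_L$, $0<T\le L/2$ and $\tau=\id+Tu$. Put $\mu=\sum_i\delta_{x_i}-\tau'dx$ and $\kappa(x,y)=g(\tau x-\tau y)-g(x-y)$. The kernel $\kappa$ is smooth, with $\kappa(x,x)=-\log\tau'(x)$. Since $g$ has mean zero, $H(\tau X)=\frac12\iint_{x\ne y}g(\tau x-\tau y)\,d\mu\,d\mu$. Expanding this gives the exact identity
\begin{gather}
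H(\tau X)-\frac1\beta\sum_i\log\tau'(x_i)=H(X)-TS(u)+\frac{T^2}2\cE(u)+R_T,\label{exact}\\
R_T=\frac12\iint\kappa\,d\mu\,d\mu+\Big(\frac12-\frac1\beta\Big)\sum_i\log\tau'(x_i).\nonumber
\end{gather}

Suppose that under some law $\|\mu(I)\|_4\le B\log^2(2+|I|)$ for all arcs $I$, with $B\ge1$. We claim that
\begin{equation}\label{rem}
\|R_T\|_2\le C\,\frac{T^2+B^2T\log^4(2L)}{L}.
\end{equation}
Indeed, $\partial_x\partial_y\kappa=K(x-y)-\tau'(x)\tau'(y)K(\tau x-\tau y)$ vanishes unless $x$ or $y$ lies in the support of $u$, and
\[
|\partial_x\partial_y\kappa|\le C\,(T/L)\,(L+|x-y|)^{-2}.
\]
For $|x-y|\ge L$ this follows from $|\tau'-1|\le T/L$. For $|x-y|\le L$, write $g$ as $-\log|x|$ plus a function that is smooth on the scale $N$. The logarithm contributes $-\log\big(1+T\int_0^1u'(y+t(x-y))\,dt\big)$ to $\kappa$, and this can be differentiated directly.

Now integrate by parts in both variables, using the primitive of $\mu$ that vanishes at the centre of the supporting arc. This bounds the first term of $R_T$ by $CB^2T\log^4(2L)/L$ in norm. For the second term, write
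\[
\sum_i\log\tau'(x_i)=\int\tau'\log\tau'+\int\log\tau'\,d\mu .
\]
The first integral is $O(T^2/L)$. The second has norm at most $CBT\log^2(2L)/L$, by one integration by parts. This proves (\ref{rem}).

\begin{lemma}\label{move}
Let $|V|\le v$, $u\in\cB_L$, $1\le T\le\sqrt L/2$ and $\tau=\id+Tu$. Then
\begin{align}
\big|\Phi(\tau V)-\Phi(V-T\phi_u)-\tfrac12T^2\cE(u)\big|&\le CT,\label{sts}\\
\big|\Phi(\tau V)-\Phi(V)+T\langle S(u)\rangle_V\big|&\le CT^2 .\label{lin}
\end{align}
Moreover, the image of $P_V$ under $\tau$ has relative entropy at most $C\beta T^2$ with respect to $P_{\tau V}$.
\end{lemma}

\begin{proof}
By (\ref{exact}),
\[
Z(\tau V)=e^{-\beta T^2\cE(u)/2}\,Z(V-T\phi_u)\,\langle e^{-\beta R_T}\rangle_{V-T\phi_u}.
\]
By Jensen's inequality, the difference in (\ref{sts}) lies between the means of $R_T$ under two laws: $P_{V-T\phi_u}$, and the image of $P_{\tau V}$ under $\tau^{-1}$. The first is the model (\ref{model}) with potential $V$ and background $\tau'\in[\frac12,\frac32]$. Under the second, $\mu(I)$ is distributed as $\nu(\tau I)$ under $P_{\tau V}$. In both cases Theorem~\ref{det} gives (\ref{rem}) with $B=C$, which proves (\ref{sts}). Combining (\ref{sts}) with (\ref{conc}) and Jensen's inequality gives (\ref{lin}).

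By (\ref{exact}) again, the relative entropy equals
\[
\beta\Big[-T\langle S(u)\rangle_V+\tfrac12T^2\cE(u)+\langle R_T\rangle_V+\Phi(V)-\Phi(\tau V)\Big].
\]
Under $P_V$, (\ref{rem}) holds with $B=CT$, so $|\langle R_T\rangle_V|\le CT^2$. Now apply (\ref{lin}).
\end{proof}

In the rest of the paper $V$ is the step potential. Call a deterministic diffeomorphism $\sigma$ \emph{mild} if $\sigma'$, $1/\sigma'$ and $\int(\sigma'-1)^2$ are bounded by constants $C$. The map $\tau$ of Lemma~\ref{move} is mild, and so are inverses and bounded numbers of compositions of mild maps.

The potential $\sigma V$ is the step potential of the Poisson process $\sigma\omega$. Its law relative to that of $\omega$ has density
\begin{equation}\label{RN}
\Lambda_\sigma=\prod_{y\in\omega}(\sigma^{-1})'(y),\qquad
\E\Lambda_\sigma^2=\exp\Big\{\lambda\int\big((\sigma^{-1})'-1\big)^2\Big\}.
\end{equation}
For mild $\sigma$ and $F\ge0$, the Cauchy--Schwarz inequality gives
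\begin{equation}\label{CS}
\E F(\sigma V)\le C\big(\E F(V)^2\big)^{1/2}.
\end{equation}

\section{Locality of the free energy}

Norms now refer to the joint law of the disorder and the levels, which is rotation invariant. Define
\begin{equation}
a=1+\sup_L\ \sup_{u\in\cB_L}\|S(u)\|_{12}.
\end{equation}
This is finite for each $N$, and our aim is to bound it independently of $N$ and $\beta$.

Fix a centre $z$ and a scale $1\le\ell\le N/100$. For a function $w$ on $\T$ define the seminorm
\[
[w]=\inf_{t\in\mathbb R}\ \sup_{|y|\le N/2}\ \frac{\big|\int_z^{z+y}(w-t)\big|}{\ell\,(1+|y|/\ell)^{3/2}} .
\]

\begin{lemma}\label{semi}
We have $\|[h]\|_{12}\le Ca$.
\end{lemma}

\begin{proof}
Take $z=0$, and let $r_0\in[1,2)$ be of the form $2^{-j}\ell$. Write
\[
h-h_\ell(0)=(h-h_{r_0})+\sum_{r=r_0,2r_0,\dots,\ell/2}(h_r-h_{2r})+(h_\ell-h_\ell(0)).
\]
We bound the supremum of a primitive of each term over $|y|\le\min(2^i\ell,N/2)$.

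The term $h_r-h_{2r}$ has the primitive $\Psi=h*\psi$, where $\psi$ is the odd, compactly supported primitive of $\chi_r-\chi_{2r}$. Lemma~\ref{transfer} gives $\|\Psi(y)\|_{12}+r\|\Psi'(y)\|_{12}\le Car$. So the supremum of $|\Psi|$ over an arc of length $r$ has norm at most $Car$. Over $|y|\le2^i\ell$ it has norm at most $Car(2^i\ell/r)^{1/12}$.

The first term has the primitive $\zeta*\nu$, where $\zeta''=\delta_0-\chi_{r_0}$ and $\zeta$ is bounded and supported in $[-2,2]$. By (\ref{micro}) it obeys the same bound with $r=1$. These bounds sum to at most $Ca\ell\,2^{i/12}$.

Finally, telescoping with (\ref{scale}) gives $\|h_\ell(y)-h_\ell(0)\|_{12}\le Ca(1+i)$, so the last term contributes at most $Ca(1+i)2^i\ell$. Divide by $\ell\,2^{3i/2}$ and sum over $i\ge0$.
\end{proof}

Let $\theta(x)=\theta_0((x-z)/\ell)$, where $\theta_0$ is a fixed smooth function that equals $1$ on $[-3,3]$ and $0$ outside $[-4,4]$. Suppose that two bounded potentials $W_1,W_2$ agree on the \emph{buffer} $\ell\le|x-z|\le7\ell$. Their \emph{hybrids} are $W_{12}$ and $W_{21}$, where $W_{ij}$ equals $W_i$ on $|x-z|<\ell$ and $W_j$ elsewhere.

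\begin{lemma}\label{refl}
There is an absolute constant $\delta>0$ with the following property. For $M\ge1/\delta$, let $E$ be the set of pairs $(X,X')$ with $[h_X-h_{X'}-2M\theta]\le\delta M$. If $W_1$ and $W_2$ agree on the buffer, then
\begin{equation}
Z(W_1)\,Z(W_2)\,(P_{W_1}\otimes P_{W_2})(E)\le Z(W_{12})\,Z(W_{21}).
\end{equation}
\end{lemma}

\begin{proof}
Take $z=0$ and measure lengths in units of $\ell$. Fix the superposition $X\cup X'$, which almost surely consists of $2N$ distinct points. It suffices to prove the inequality for the sums over all ways of splitting this set into two sets of $N$ points.

A splitting is encoded by the integer-valued function $\eta$ on $\T$ that jumps by $+1$ on $X$ and by $-1$ on $X'$. We normalize $\eta$ so that its mean over $[7,8]$ lies in $[-M,-M+1)$. On $E$,
\begin{equation}\label{shape}
\eta=M(2\theta-1)+w,\qquad\Big|\int_0^yw\Big|\le C\delta M(1+|y|)^{3/2},
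\end{equation}
with an absolute constant $C$.

\emph{Step 1: four stopping points.} Moving outwards from $0$, let $y_+>0$ and $y_-<0$ be the first points with
\[
\int_0^{y_+}\eta=\int_{y_-}^0\eta=2M .
\]
Moving inwards from $\pm7$, let $t_\pm$ be the first points with
\[
\int_{t_+}^7\eta=\int_{-7}^{t_-}\eta=-2M .
\]
For small $\delta$, (\ref{shape}) gives $|y_\pm\mp2|<\frac12$ and $|t_\pm\mp5|<\frac12$. Let $A=[y_-,y_+]$, let $B$ be the complement of $(t_-,t_+)$, and let $\Gamma$ be the union of the two gaps between $A$ and $B$. We claim that, for $x\in\Gamma$,
\begin{equation}\label{signs}
\int_AK(x-y)\,\eta(y)\,dy\ge0,\qquad\int_BK(x-y)\,\eta(y)\,dy\le0,
\end{equation}
and that
\begin{equation}\label{signs2}
\iint_{A\times B}K(x-y)\,\eta(x)\,\eta(y)\,dx\,dy\le0 .
\end{equation}

For the first inequality take $x>y_+$, the other side being symmetric. We have $\int_s^{y_+}\eta\ge0$ for all $s\in A$: for $s\ge0$ by the definition of $y_+$, and for $s<0$ by (\ref{shape}). Since $K(x-y)$ is positive and increasing in $y\in A$, integration by parts gives the inequality.

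In the same way, $\int_{t_+}^s\eta\le0$ for $s\in[t_+,7]$, so $[t_+,7]$ contributes a nonpositive amount to the second integral. So does $[-7,t_-]$. On $|y|\ge7$ the constant $-M$ contributes at most $-cM$. The function $w$ contributes $O(\delta M)$ after integration by parts, because $\int_7^\infty y^{3/2}y^{-3}dy<\infty$. This proves (\ref{signs}) for small $\delta$.

The sets $A$ and $B$ are at distance at least $2$. Integrating by parts in both variables bounds the integral in (\ref{signs2}) by $-cM^2+C\delta M^2$, which is negative for small $\delta$.

\emph{Step 2: an Ising model.} An excursion is a maximal arc on which $\eta\ne0$. Since the jumps are $\pm1$, $\eta$ has a constant sign on each excursion, and different excursions have disjoint closures. Let $\eta_A$ and $\eta_B$ be the restrictions of $\eta$ to the excursions that meet the interiors of $A$ and $B$, respectively. Let $e_\alpha$ be the restrictions of $|\eta|$ to the individual remaining excursions, which lie in the closure of $\Gamma$.

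By the stopping rules, $\eta>0$ just inside both ends of $A$ and $\eta<0$ just inside both ends of $B$. Hence no excursion meets both interiors, and $\eta_A\ge0\ge\eta_B$ on $\Gamma$. Consider the two classes
\[
\mathcal C_\pm=\Big\{\pm\eta_A+\eta_B+\sum_\alpha\varepsilon_\alpha e_\alpha:\ \varepsilon_\alpha\in\{-1,1\}\Big\}.
\]
Their members are normalized functions that encode splittings of the same set, and $\eta\in\mathcal C_+$.

Attach a spin to each of the pieces $\eta_A$, $-\eta_B$ and $e_\alpha$. By (\ref{pair}) and (\ref{form}), the interaction energy is a constant minus
\[
\frac12\sum_{\{e,e'\}}\varepsilon_e\,\varepsilon_{e'}\iint K(x-y)\,e(x)\,e'(y)\,dx\,dy,
\]
where the sum is over pairs of distinct pieces. All these integrals are nonnegative, by (\ref{signs}), (\ref{signs2}) and the signs of $\eta_A$ and $\eta_B$ on $\Gamma$. We have a ferromagnet in zero field, in which any two spins have nonnegative correlation by Griffiths' first inequality \cite{Griffiths}. The spins of $\eta_A$ and $-\eta_B$ are opposite in $\mathcal C_+$ and equal in $\mathcal C_-$. Therefore
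\[
\sum_{\mathcal C_+}e^{-\beta[H(X)+H(X')]}\le\sum_{\mathcal C_-}e^{-\beta[H(X)+H(X')]} .
\]

\emph{Step 3: summation.} The potential energy $\sum_XW_1+\sum_{X'}W_2$ is constant on $\mathcal C_+$, because $W_1=W_2$ on the buffer. In $\mathcal C_-$ the points with $|x|<1$ have changed sides and those with $|x|>7$ have not. So $\sum_XW_{21}+\sum_{X'}W_{12}$ has that same constant value on $\mathcal C_-$.

The classes $\mathcal C_+$ that arise from elements of $E$ cover $E$. Distinct classes $\mathcal C_+$ have disjoint partners $\mathcal C_-$. Indeed, from any $\eta'\in\mathcal C_-$ one recovers $t_\pm$ by applying their stopping rule to $\eta'$, and $y_\pm$ by applying theirs to $-\eta'$. These points and $\eta'$ determine $\eta_A$, $\eta_B$ and the $e_\alpha$. Summing over the classes proves the lemma.
\end{proof}

\begin{lemma}\label{local}
Let $W_1,\dots,W_4$ be random potentials on one probability space, each with the law of $\sigma V$ for some mild $\sigma$. Let $\mathcal A$ be an event on which $W_1$ and $W_2$ agree on the buffer and $W_3,W_4$ are their hybrids. Then $\Theta=\Phi(W_3)+\Phi(W_4)-\Phi(W_1)-\Phi(W_2)$ satisfies
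\[
\E[\Theta^2\mathbf 1_{\mathcal A}]\le Ca^4 .
\]
\end{lemma}

\begin{proof}
Let $M_0\le M\le c\sqrt\ell$, with $M_0$ large and $c$ small, and put $\tau=\id-2M\theta$. Lemma~\ref{move} applies to $\tau$ with $L=4\ell$ and $T=CM$. Up to a constant, $h_{\tau X}=(h_X+2M\theta)\circ\tau^{-1}$. We have $M|\theta\circ\tau^{-1}-\theta|\le CM^2/\ell\le C$. A change of variables and an integration by parts, using $\int|\tau''|\le C$, give $[h_X\circ\tau^{-1}]\le C[h_X]$. Thus
\begin{equation}\label{moved}
[h_{\tau X}-2M\theta]\le C[h_X]+C .
\end{equation}

Call a potential $W$ good if $P_W([h]>\delta'M)\le\frac12$, where $\delta'$ is a small constant. By Lemma~\ref{semi}, Markov's inequality and (\ref{CS}), both $\tau^{-1}W_1$ and $W_2$ are good outside an event of probability $C(a/M)^6$.

Suppose that they are good. Let $Q$ be the product of the image of $P_{\tau^{-1}W_1}$ under $\tau$ with $P_{W_2}$, and let $P=P_{W_1}\otimes P_{W_2}$. By (\ref{moved}), $Q(E)\ge\frac14$. By Lemma~\ref{move}, the relative entropy of $Q$ with respect to $P$ is at most $C\beta M^2$. It is also at least $Q(E)\log(1/P(E))-\log2$. Hence $P(E)\ge e^{-C\beta M^2}$, and Lemma~\ref{refl} gives $\Theta\le CM^2$ on $\mathcal A$.

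Since $W_1,W_2$ are the hybrids of $W_3,W_4$, the same argument bounds $-\Theta$. Therefore
\[
\mathbb P\big(\mathcal A\cap\{|\Theta|>CM^2\}\big)\le C(a/M)^6 .
\]
After enlarging $C$ this holds for all $M>0$. For $M<M_0$ it is trivial, and for $M>c\sqrt\ell$ the event is empty by (\ref{crude}). Integrating the tail proves the lemma.
\end{proof}

\section{Number variance}

We use two standard variance bounds. The Efron--Stein inequality \cite{ES} says that a function $G$ of independent variables satisfies $\Var G\le\frac12\sum_j\E(G-G_j)^2$, where $G_j$ is obtained by resampling the $j$th variable. The Poincar\'e inequality for a Poisson process \cite{LP} bounds the variance of a functional by the integral, against the intensity, of the mean square effect of adding one point.

\begin{lemma}\label{var}
Let $L_0\le L\le N/100$, with $L_0$ a large constant. Let $u\in\cB_L$, let $T\le\sqrt L/2$ be a positive integer, and put $\tau=\id+Tu$ and $G=\Phi(\tau V)-\Phi(V)$. Then
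\[
|\E G|\le CT,\qquad\Var G\le Ca^4T .
\]
\end{lemma}

\begin{proof}
We may assume that $u$ is supported in $J=[-L,L]$. By (\ref{crude}), $|G|\le CL$.

\emph{The mean.} We have $\E G=\E[(\Lambda_\tau-1)\Phi(V)]$. The factor $\Lambda_\tau-1$ is centred, depends only on $\omega$ in $J$, and has $L^2$ norm at most $CT/\sqrt L$ by (\ref{RN}). Adding a point to $\omega$ changes $V$ only up to the next point, and the distance to that point has an exponential tail. By (\ref{crude}) and the Poincar\'e inequality, the variance of $\Phi(V)$ given $\omega$ outside $J$ has mean at most $CL$. The Cauchy--Schwarz inequality gives $|\E G|\le CT$.

\emph{The variance.} Put $\ell=L/T\ge\sqrt L$. Cut $[-8L,8L]$ into $16T$ inner blocks of length $\ell$, and treat the rest of $\T$ as one outer block. Let $V'$ and $G'$ result from resampling $\omega$ in one block. By the Efron--Stein inequality it suffices to show that $\E(G-G')^2\le Ca^4$ for each block.

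For the outer block, suppose that $\omega$ has a point in $(-8L,-7L)$. Then $V=V'$ on $[-7L,7L]$. With centre $0$ and scale $L$, the potentials $\tau V$ and $V'$ agree on the buffer, and their hybrids are $\tau V'$ and $V$. So Lemma~\ref{local} applies to $G'-G$. The opposite event contributes at most $CL^2e^{-\lambda L}\le C$.

For an inner block $[z-\ell,z]$, let $\sigma=\tau-Tu(z)$. This is $\tau$ followed by a rotation, so $\Phi(\sigma V)=\Phi(\tau V)$. On $|x-z|\le9\ell$, the $j$th derivative of $\sigma-\id$ is bounded by $C\ell^{-j}$ for $0\le j\le3$. Let $\zeta$ be a smooth cutoff on the scale $\ell$, equal to $1$ for $|x-z|\le7\ell$ and to $0$ for $|x-z|\ge8\ell$, and set
\[
\tilde\sigma=\id+(1-\zeta)(\sigma-\id).
\]
If $L_0$ is large, $\tilde\sigma$ is a mild diffeomorphism and $\sigma\circ\tilde\sigma^{-1}=\id+Cw$ for some $w\in\cB_{9\ell}$. By (\ref{lin}) and (\ref{CS}),
\[
\E\big(\Phi(\sigma V)-\Phi(\tilde\sigma V)\big)^2\le C+C\,\E\langle S(w)\rangle_{\tilde\sigma V}^2\le Ca^2,
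\]
and the same holds for $V'$. Up to an error of $L^2$ norm $Ca$, therefore, $G-G'$ equals
\[
\Phi(\tilde\sigma V)+\Phi(V')-\Phi(V)-\Phi(\tilde\sigma V').
\]

Suppose that $\omega$ has a point in $(z,z+\ell)$. Then $V=V'$ outside $[z-\ell,z+\ell]$. The map $\tilde\sigma$ is the identity on $|x-z|\le7\ell$. So, with centre $z$ and scale $\ell$, the potentials $V$ and $\tilde\sigma V'$ agree on the buffer, and their hybrids are $\tilde\sigma V$ and $V'$. Lemma~\ref{local} applies again. The opposite event contributes at most $CL^2e^{-\lambda\ell}\le C$ to $\E(G-G')^2$.
\end{proof}

\begin{lemma}\label{tight}
For every $p\ge1$, every $L$ and every $u\in\cB_L$, we have $\|S(u)\|_p\le C$.
\end{lemma}

\begin{proof}
By a partition of unity it suffices to treat $L\le N/100$. Put
\[
\gamma(T)=\Phi(V-T\phi_u)-\Phi(V)+\tfrac12T^2\cE(u).
\]
Apply Lemma~\ref{dec} with $W=V-T\phi_u$. The terms of order $T^2$ cancel, leaving
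\[
\gamma(2T)\ge2\gamma(T)-CT,\qquad T\ge1 .
\]
Also $\gamma(1)\ge-\langle S(u)\rangle_V-C$, by (\ref{conc}). Iterating up to $T=2^m$ gives
\[
-\langle S(u)\rangle_V\le\gamma(T)/T+C(m+1).
\]

If $L\ge L_0$ and $T\le\sqrt L/2$, then $\gamma(T)\le G+CT$ by (\ref{sts}). Lemma~\ref{var} and Chebyshev's inequality, applied to $u$ and to $-u$, yield
\begin{equation}\label{tail}
\mathbb P\big(|\langle S(u)\rangle_V|>C(m+1)\big)\le Ca^4\,2^{-m}.
\end{equation}
In the remaining cases $\log(2L)\le C(m+1)$, so by Lemma~\ref{mean} the event is empty once $C$ is large enough. Thus (\ref{tail}) holds for all $m\ge0$.

Together with (\ref{conc}), this gives $\|S(u)\|_p\le C(1+\log a)$. Taking $p=12$ and the supremum over $u$, we obtain $a\le C(1+\log a)$. Since $a$ is finite, $a\le C$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of (\ref{upper})]
By Lemma~\ref{tight}, the bounds (\ref{scale}) and (\ref{micro}) hold with constant right-hand sides. Let $\varphi$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Up to a constant, $h=h^*+\sum_{j\ge0}h^{[j]}$, where the terms have the Fourier multipliers $1-\varphi(k)$ and $\varphi(2^jk)-\varphi(2^{j+1}k)$. Only terms with $2^j\le N$ occur.

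The multiplier $(1-\varphi)/(1-\hat\chi)$ is $1$ plus a Schwartz function. So $h^*$ is the convolution of $h-h_1$ with a measure of bounded total variation, and $\|h^*(x)\|_p\le C$.

Since $\hat\chi>0$ on $[-1,1]$, we can likewise write $h^{[j]}=\psi_j*(2^jh_{2^j}')$ with $\int|\psi_j|\le C$ and $\int|\psi_j'|\le C2^{-j}$. Hence $F_j(x)=h^{[j]}(x+L)-h^{[j]}(x)$ satisfies
\[
\|F_j(x)\|_p\le C\min(1,2^{-j}L).
\]
For $p\ge2$ and functions with frequencies in these dyadic ranges, the Littlewood--Paley inequality \cite{Zyg} gives $\|\sum_jF_j\|_{L^p(\T)}^2\le C\sum_j\|F_j\|_{L^p(\T)}^2$. By rotation invariance and Minkowski's inequality,
\[
\Big\|\sum_jF_j(0)\Big\|_p^2\le C\sum_j\|F_j(0)\|_p^2\le C\log L .
\]
Since $\cN([0,L])-L=h(L)-h(0)$ almost surely, this proves (\ref{upper}).
\end{proof}

\section{Asymptotic expression for the thermal part}

Let $g_1=g*\chi$ and $u(x)=\pi^{-2}[g_1(x-L)-g_1(x)]$. Comparing multipliers shows that $\phi_u=\chi*\mathbf 1_{[0,L]}-L/N$. Hence
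\[
S:=S(u)=h_1(L)-h_1(0),\qquad
\cE(u)=\frac2{\pi^2}\big[g_1*\chi(0)-g_1*\chi(L)\big]=\frac2{\pi^2}\log L+O(1).
\]
By (\ref{micro}), $S$ differs from $\cN([0,L])-L$ by $O(1)$ in $L^2$. By (\ref{upper}), $\|S\|_2\le C\sqrt{\log L}$. It therefore suffices to prove (\ref{thermal}) with $\E\Var_VS$ in place of $\Sigma^2_{\rm th}$, where $\Var_V$ is the variance under $P_V$.

Put $\tau_T=\id+Tu$. The identity (\ref{exact}) holds for this $u$ and all small $T$. Let
\[
\dot R=\frac{dR_T}{dT}\Big|_{T=0}=\frac12\iint g'(x-y)\,\Delta u\,d\nu\,d\nu+\Big(\frac12-\frac1\beta\Big)\sum_iu'(x_i).
\]
This is linear in $u$ and vanishes for constants. If $u$ is replaced by an element of $\cB_r$, then (\ref{rem}), divided by $T$ with $T\to0$, bounds its $L^2$ norm by $C\log^4(2r)/r$.

The function $g_1'$ is odd, and $|g_1^{(j)}(x)|\le C(1+|x|)^{-j}$ for $1\le j\le3$. Multiplying $g_1'$ by an even dyadic partition of unity and integrating, we write $g_1$ as a constant plus $C\sum_iw_i$, with one $w_i\in\cB_{\min(2^i,N/2)}$ for each dyadic scale up to $N$. The bounds are summable over $i$, so $\|\dot R\|_2\le C$.

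By (\ref{RN}), the derivative of $\Lambda_{\tau_T}$ at $T=0$ is $\dot\Lambda=-\sum_{y\in\omega}u'(y)$. It satisfies $\E\dot\Lambda^2=\lambda\int u'^2\le C$.

Now differentiate $\E\langle S\rangle_{\tau_TV}=\E[\Lambda_{\tau_T}\langle S\rangle_V]$ at $T=0$. On the left use (\ref{exact}), which gives
\[
\langle S\rangle_{\tau_TV}=\frac{\big\langle\sum_i\phi_u(\tau_Tx_i)\,e^{\beta(TS-R_T)}\big\rangle_V}{\big\langle e^{\beta(TS-R_T)}\big\rangle_V}.
\]
For fixed $N$ and $\beta$ these integrands have bounded derivatives in $T$, and the number of points of $\omega$ has all exponential moments. Differentiation under the averages is thus justified, and it yields
\[
\E\Big\langle\sum_iu(x_i)\phi_u'(x_i)\Big\rangle_V+\beta\,\E\operatorname{Cov}_V(S,S-\dot R)=\E\big[\dot\Lambda\langle S\rangle_V\big].
\]
By rotation invariance the first term equals $\int u\phi_u'=-\cE(u)$. Therefore
\[
\E\Var_VS=\frac{\cE(u)}\beta+\E\operatorname{Cov}_V(S,\dot R)+\frac1\beta\,\E\big[\dot\Lambda\langle S\rangle_V\big].
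\]
The last two terms are $O(\sqrt{\log L})$ by the Cauchy--Schwarz inequality. This proves (\ref{thermal}) and completes the proof of Theorem~\ref{main}.

\begin{thebibliography}{99}
\bibitem{DM} F. J. Dyson and M. L. Mehta, J. Math. Phys. \textbf{4}, 701 (1963).
\bibitem{DE} I. Dumitriu and A. Edelman, J. Math. Phys. \textbf{43}, 5830 (2002).
\bibitem{KN} R. Killip and I. Nenciu, Int. Math. Res. Not. \textbf{2004}, 2665 (2004).
\bibitem{NV} J. Najnudel and B. Vir\'ag, \emph{Uniform point variance bounds in classical beta ensembles}, arXiv:1904.00858.
\bibitem{CMNN} R. Chhaibi, P.-L. M\'eliot, J. Najnudel and A. Nikeghbali, \emph{Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble}, arXiv:2611.02205.
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. \textbf{390}, 1017 (2022).
\bibitem{Peilen} L. Peilen, \emph{Local laws and a mesoscopic CLT for $\beta$-ensembles}, Comm. Pure Appl. Math. \textbf{77} (2024).
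\bibitem{BP} O. Bohigas and M. P. Pato, Phys. Lett. B \textbf{595}, 171 (2004).
\bibitem{BCP} O. Bohigas, J. X. de Carvalho and M. P. Pato, Phys. Rev. E \textbf{77}, 011122 (2008).
\bibitem{XDP} R. Xie, W. Deng and M. P. Pato, \emph{Random matrices applications to soft spectra}, arXiv:2005.11968.
\bibitem{Taylor} L. R. Taylor, Nature \textbf{189}, 732 (1961).
\bibitem{Larkin} A. I. Larkin, Sov. Phys. JETP \textbf{31}, 784 (1970).
\bibitem{Nat} T. Nattermann, Phys. Rev. Lett. \textbf{64}, 2454 (1990).
\bibitem{GL} T. Giamarchi and P. Le Doussal, Phys. Rev. B \textbf{52}, 1242 (1995).
\bibitem{FLW} A. A. Fedorenko, P. Le Doussal and K. J. Wiese, \emph{Non-Gaussian effects and multifractality in the Bragg glass}, arXiv:1309.6529.
\bibitem{CO} J. L. Cardy and S. Ostlund, Phys. Rev. B \textbf{25}, 6899 (1982).
\bibitem{TD} J. Toner and D. P. DiVincenzo, Phys. Rev. B \textbf{41}, 632 (1990).
\bibitem{SVBO} U. Schulz, J. Villain, E. Br\'ezin and H. Orland, J. Stat. Phys. \textbf{51}, 1 (1988).
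\bibitem{DEHP} B. Dembin, D. Elboim, D. Hadas and R. Peled, \emph{Minimal surfaces in random environment}, arXiv:2401.06768.
\bibitem{Joh} K. Johansson, Bull. Sci. Math. \textbf{112}, 257 (1988).
\bibitem{FR} P. J. Forrester and E. M. Rains, in \emph{Random Matrix Models and Their Applications}, MSRI Publ. \textbf{40}, 171 (2001).
\bibitem{Shef} S. Sheffield, \emph{Random Surfaces}, Ast\'erisque \textbf{304} (2005).
\bibitem{KL} B. Klartag and J. Lehec, Studia Math. \textbf{247}, 85 (2019).
\bibitem{HKS} D. Halikias, B. Klartag and B. A. Slomka, \emph{Discrete variants of Brunn--Minkowski type inequalities}, arXiv:1911.04392.
\bibitem{BD} J. Breuer and M. Duits, Adv. Math. \textbf{265}, 441 (2014).
\bibitem{Zhang} A. Zhang, \emph{Almost-optimal CLT for G$\beta$E via Lorentzian polynomials}, arXiv:2610.24211.
\bibitem{Blatt} H.-P. Blatt, J. Approx. Theory \textbf{69}, 250 (1992).
\bibitem{Griffiths} R. B. Griffiths, J. Math. Phys. \textbf{8}, 478 (1967).
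\bibitem{ES} B. Efron and C. Stein, Ann. Statist. \textbf{9}, 586 (1981); J. M. Steele, Ann. Statist. \textbf{14}, 753 (1986).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017), Chap.~18.
\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, Vol.~II (Cambridge University Press, 1959), Chap.~XV.
\end{thebibliography}
\end{document}
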